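# What a Learning Automaton Must Remember When It Changes Its Action

Claude

*Autonomous unpublished manuscript*

**Abstract**

The automata of Tsetlin, Krinsky and Krylov, and the recent Probabilistically-Switch-Action-on-Failure automaton (PSAFA), keep one branch of states for each action and always enter that branch at the same state. They therefore forget their observations whenever they change action. We study how the speed of learning depends on what is remembered at that moment. We consider automata without an external clock whose $r$ branches form a circle. A branch may have any size, but it can be entered at no more than $k$ states. Performance is the worst-case average regret in stationary environments over a known horizon $T\ge r^4$. For two actions and fixed $k$, we prove that the best regret lies between $(\ln T)^{-(2k-1)}$ and $(\ln T)^{-k}$, up to constants and powers of $\ln\ln T$. Each further bit carried across a change of action thus gives an unbounded improvement, which no increase in depth can supply. When $r\ge(4k\ln T)^8$, this hierarchy collapses, and the best regret is $\ln r/(k\ln T)$ up to absolute constants. Finally, for large $T$, carrying $\Theta(\log r+\log\log T)$ bits is necessary and sufficient for regret $T^{-1/5}$.

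# Introduction

A learning automaton (LA) chooses repeatedly among $r$ actions, receives a reward or a penalty after each choice, and tries to settle on the action that is penalized least often. Finite-memory rules for this task go back to Robbins (1956) and Tsetlin (1962). The best known fixed structure stochastic automata (FSSA) share one design (Narendra & Thathachar, 2012). Each action has a branch of states, and an automaton that gives up an action moves to the initial state of the next branch. Their classical theory is mostly about performance in the limit of long time.

Aggarwal, Liu and Levitin (2022) made this circle of initial states the basis of their PSAFA framework. They ask which features of an architecture are responsible for its performance, and they distinguish transitions within a branch from transitions between branches. They also suggest that a larger number of states may bring better dynamic behavior. Behind these questions is an old aim of the field: to find FSSA that learn as well as algorithms with unrestricted memory.

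In this paper, we address that question for the speed of learning in stationary environments. We leave the inside of each branch unrestricted and count only its *entry states*, at which it can be entered from outside. With $k$ entry states per branch, the automaton carries $\log_2k$ bits across a change of action. The automata named above have $k=1$. Let $R(r,k,T)$ be the least worst-case average regret over $T$ steps, for automata with a circle of branches and no external clock. For $T\ge r^4$, we prove the following.

1) **Two actions.** With an absolute constant $C$,
$$(2k)^{-26k}(\ln T)^{-(2k-1)}\le R(2,k,T)\le\left(\frac{Ck^2\ln\ln T}{\ln T}\right)^k .$$
The lower bound holds for every $r$. For fixed $k$, the two exponents differ by less than the effect of one carried bit.

2) **Many actions.** If $r\ge(4k\ln T)^8$, then
$$\frac{\ln r}{6k\ln T}\le R(r,k,T)\le\frac{17\ln r}{k\ln T}.$$

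3) **Polynomial rates.** For large $T$, regret $T^{-1/5}$ requires, and is attained with, $\Theta(\log r+\log\log T)$ carried bits. For two actions, $O(\ln T)$ entry states give regret $O(\sqrt{\ln T/T})$.

In particular, no choice of depth or switching probabilities lets a PSAFA improve on the order $1/\ln T$. With two actions, a second circle of initial states already gives $(\ln T)^{-2+o(1)}$.

The closest earlier result concerns one entry state. Feige, Koren and Tennenholtz (2017, Theorem 7) study a hidden bandit problem with a constant gap between the arms. They show that rules using only the rewards since the last switch have optimal average regret of order $1/\log T$. We do not claim that order as new. Other work on memory-limited bandits counts all states (Cover & Hellman, 1970; see also Berg, Ordentlich & Shayevitz, 2023), all stored words (Liau, Price, Song & Yang, 2018), stored arms (Agarwal, Khanna & Patil, 2022), or bits kept between batches by a learner with a clock (Huang, Lyu, Zhu & Huang, 2026). We know of no earlier result on the dependence on $k$.

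Several of our tools come from elsewhere. Dwork and Stockmeyer (1990) reduce a two-way probabilistic automaton to a Markov chain on its crossing states and round the logarithms of the transition probabilities. We borrow both steps. Rounding every entry, as they do, would give an exponent of order $k^2$; we obtain $2k-1$ from the duality theorem for arborescences. Comparing two quantities by a race between rare events goes back to Robbins (1956) and Freivalds (1981). Our branches resemble the memoryless players studied in communication complexity (Arunachalam & Podder, 2021). A power of a logarithm whose exponent grows with the number of states also occurs in the coin problem (Steinberger, 2013).

Section II defines the model and collects the tools. Section III proves the bounds and constructs the automata. Section IV gives our conclusions and the questions that remain open.

# Fundamental Concepts and Tools

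**Environment.** The actions are $\alpha_1,\dots,\alpha_r$, with $r\ge2$. Action $\alpha_i$ is penalized with a fixed unknown probability $c_i$, independently of the past. We write $s_i=1-c_i$ and $s^*=\max_i s_i$, and call $s^*-s_i$ the *gap* of $\alpha_i$.

**Automaton.** An automaton is specified as follows.

* Its finite state set is partitioned into branches $\Phi_1,\dots,\Phi_r$. A state of $\Phi_i$ selects $\alpha_i$.
* The next state is drawn from a time-invariant distribution that depends on the present state and the response.
* A state of $\Phi_i$ leads only to states of $\Phi_i\cup\Phi_{i+1}$, with indices modulo $r$. For $r=2$ this is no restriction.
* The start state lies in $\Phi_1$.

An *entry state* is the start state or a state that can be reached in one step from another branch. A *$k$-entry automaton* has at most $k$ entry states in each branch. The branches need not be alike.

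**Performance.** If $i(t)$ is the action selected at step $t$, the average regret of an automaton $\mathcal A$ is
$$R_T(\mathcal A)=\sup_{s\in[0,1]^r}\frac1T\sum_{t=1}^T E\big[s^*-s_{i(t)}\big].\tag{1}$$
We let $R(r,k,T)$ be the infimum of (1) over $k$-entry automata, which may depend on $r$, $k$ and $T$. Throughout, $T\ge r^4$, so $T\ge16$.

Each automaton that we construct searches for a time $\sigma$ and then *commits* to an action $\alpha_I$ by entering an absorbing state. In a given environment, its average regret is at most
$$E[\sigma]/T+E[s^*-s_I].\tag{2}$$

**Tests.** Let $\phi:[0,1]\to[0,\infty)$. A *test* of length $n$ performs one action $n$ times, counts the fraction $\hat s$ of rewards, and is passed with probability $e^{-\phi(\hat s)}$. Its counters lie inside one branch, so only its first state needs to be an entry state.

**Proposition 1.** If $\phi$ is $\Lambda$-Lipschitz and $n\ge\Lambda^2$, an action with reward probability $s$ passes with probability $f(s)$ satisfying
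$$\tfrac13e^{-\phi(s)}\le f(s)\le3e^{-\phi(s)}.\tag{3}$$

**Proof.** Hoeffding's lemma gives $Ee^{\Lambda|\hat s-s|}\le2e^{\Lambda^2/(8n)}<3$. Jensen's inequality gives $Ee^{-\Lambda|\hat s-s|}\ge e^{-\Lambda/(2\sqrt n)}>1/3$. ∎

**Forests.** Consider a Markov chain on a finite set $V$ together with two absorbing states $\partial_1,\partial_2$, in which absorption is certain. Its edges are the transitions of positive probability that start in $V$. A *forest* chooses one edge out of each $v\in V$ without forming a cycle. Its weight is the product of the probabilities of its edges. We use two published theorems.

*Forest theorem* (Freidlin & Wentzell, 2012, Chapter 6, Section 3). The probability of absorption in $\partial_i$ from $v$ is the total weight of the forests that lead $v$ to $\partial_i$, divided by the total weight of all forests.

*Duality theorem* (Edmonds, 1967; Fulkerson, 1974). Give each edge $e$ an integer cost $w(e)\ge0$. There are integers $y_S\ge0$, indexed by the nonempty sets $S\subseteq V$, such that $\sum_Sy_S$ is the least total cost of a forest and
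$$\sum_{S:\ e\text{ leaves }S}y_S\le w(e)\quad\text{for every edge }e.\tag{4}$$
The sets with $y_S>0$ can be taken to be laminar, meaning that any two are nested or disjoint.

Every forest leaves every nonempty $S\subseteq V$. Hence any $y\ge0$ satisfying (4) shows that every forest costs at least $\sum_Sy_S$. If a forest has exactly this cost, equality holds in (4) on all its edges.

# The $k$-Entry Learning Automaton

## A lower bound for every number of actions

**Theorem 1.** For all $r\ge2$, $k\ge1$ and $T\ge r^4$,
$$R(r,k,T)\ge(2k)^{-26k}(\ln T)^{-(2k-1)}.$$

**Proof.** Fix a $k$-entry automaton with average regret $\varepsilon$. Put
$$K=2k,\qquad\eta=(eK)^{-K},\qquad\lambda=\ln(2/\eta).$$
We use environments with $s_3=\dots=s_r=0$.

*The chain on entry states.* After each action, stop the process independently with probability $q=1-e^{-\lambda/T}$. Then $1/(2T)\le q\le\lambda/T$.

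Let $V_1,V_2$ be the entry states of $\Phi_1,\Phi_2$, and let $V=V_1\cup V_2$. Observe the process when it starts and when it enters $\Phi_1$ or $\Phi_2$ from another branch. Send it to $\partial_1$ if it is stopped after $\alpha_1$, and to $\partial_2$ if it is stopped after another action. This gives a Markov chain with the following properties.

* Edges from $V_1$ lead to $V_2\cup\{\partial_1\}$, and their probabilities depend only on $s_1$.
* Edges from $V_2$ lead to $V_1\cup\{\partial_2\}$, and their probabilities depend only on $s_2$.
* Each vertex has at most $k+1\le K$ outgoing edges, so there are at most $K^K$ forests.
* Each vertex is absorbed in one step with probability at least $q$.

Suppose that $|s_1-s_2|\ge\Delta>0$. Call $\partial_1$ *correct* if $s_1>s_2$, and call $\partial_2$ correct otherwise. Absorption in the other state means stopping after an action of gap at least $\Delta$. The expected number of such actions in the first $T$ steps is at most $T\varepsilon/\Delta$. Hence incorrect absorption has probability at most
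$$qT\varepsilon/\Delta+(1-q)^T\le\lambda\varepsilon/\Delta+\eta/2.\tag{5}$$

Give an edge of probability $P(e)$ the cost $w(e)=\lceil-\ln P(e)\rceil$. No forest weighs more than $e^K$ times a cheapest forest. A cheapest forest therefore holds at least a fraction $\eta$ of the total weight. If
$$\varepsilon<\eta\Delta/(2\lambda),\tag{6}$$
then (5) and the forest theorem show that *every cheapest forest leads the start state to the correct absorbing state*.

*Certificates.* A *certificate* for $(s_1,s_2)$ is a cheapest forest $F$ together with a laminar optimal solution $y$ from the duality theorem. We count the possible certificates.

The forest has at most $K^K$ values. Each vertex has an edge of probability at least $1/(k+1)$, so (4) gives $y_{\{v\}}\le\lceil\ln(k+1)\rceil\le k$. The singleton variables thus have at most $K^K$ values together.

A laminar family on $V$ has at most $K-1$ members that are not singletons, and they are intervals in some ordering of $V$. There are at most $K^K$ orderings and at most $K^2$ intervals in each. Applying (4) to an absorbing edge gives $y_S\le\lceil\ln2T\rceil$, which leaves at most $4\ln T$ values for each $y_S$. The number of certificates is therefore at most
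$$N=K^{5K}(4\ln T)^{K-1}.$$

*Crossing two environments.* Let $n=\lfloor N\rfloor+1$ and $\Delta=1/(2n)$, and suppose that (6) holds. For $m=1,\dots,n$, consider the environment
$$(s_1,s_2)=(2m\Delta,\ (2m-1)\Delta).$$
Two of these, with indices $m<m'$, share a certificate $(F,y)$. Since $s_1>s_2$ in both, $F$ leads the start state to $\partial_1$.

Now take $s_1$ from environment $m$ and $s_2$ from environment $m'$. Each vertex inherits its outgoing edges and their costs from one of the two environments. Hence (4) still holds. Each edge of $F$ is still present and has the same cost, because that cost is determined by $y$. Thus $F$ costs $\sum_Sy_S$ and is still cheapest. But now $s_2\ge s_1+\Delta$, so $F$ must lead the start state to $\partial_2$. This is a contradiction.

Therefore (6) fails. Using $n\le2N$ and $\lambda\le1/\eta$, we obtain
$$\varepsilon\ge\frac{\eta^2}{8N}\ge K^{-13K}(\ln T)^{-(K-1)}.\qquad∎$$

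## The lexicographic automaton

A race between two rare events, of probabilities at least $1/T$, can distinguish about $\ln T$ levels of the reward probability. Our automaton writes the reward probability with $k$ digits and combines $k$ such races. Between races it changes action with a small probability. This limits the influence of the less significant digits, so that a more significant digit can overrule them.

Ordinary digits are discontinuous and cannot be estimated near a carry. We replace them by a continuous curve.

**Proposition 2.** For integers $B\ge2$ and $k\ge1$, there are a length $M\in[B^k,4B^k]$ and a curve $\xi:[0,M]\to[0,2B]^k$ with $2B$-Lipschitz coordinates such that, whenever $\tau-\tau'\ge k$, some index $j$ satisfies
$$\xi_j(\tau)\ge\xi_j(\tau')+1,\qquad\xi_i(\tau)\ge\xi_i(\tau')\quad\text{for all }i<j.\tag{7}$$

**Proof.** For $k=1$, take $M=B$ and $\xi_1(\tau)=\tau$.

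For $k\ge2$, let $\zeta$ be the curve for $k-1$, of length $M'$. The new curve has $B$ *runs*. In run $m=0,\dots,B-1$, the first coordinate equals $2m$ and the others traverse $\zeta$. Consecutive runs are joined by three linear pieces of unit length.

1) A *rise* takes the first coordinate to $2m+1$, with the others fixed at $\zeta(M')$.

2) A *return* takes the others to $\zeta(0)$, with the first fixed.

3) A second rise takes the first coordinate to $2m+2$, with the others fixed.

Then $M+3=B(M'+3)=B^{k-1}(B+3)$, which gives the bounds on $M$. The range and Lipschitz bounds are immediate, and $\xi_1$ is nondecreasing.

Let $\tau-\tau'\ge k$. If $\xi_1(\tau)\ge\xi_1(\tau')+1$, take $j=1$. Otherwise, $[\tau',\tau]$ spends total length less than one on rises, so it meets at most one run or return. Since its length is at least two, it must meet a run, and it overlaps that run in length greater than $k-1$. On the adjacent rises, the remaining coordinates stay at the endpoints of $\zeta$. The induction hypothesis now gives (7). ∎

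**Theorem 2.** There is an absolute constant $C$ such that, with $U=(Ck^2\ln\ln T/\ln T)^k$,
$$R(2,k,T)\le U\quad(T\ge16),\qquad R(r,r^2k,T)\le rU\quad(T\ge r^4).$$

**Proof.** Let $B=\lfloor\ln T/(C_0k^2\ln\ln T)\rfloor$, where $C_0$ is a large absolute constant, and let $C=8C_0$. If $B<2$, then $U\ge1$ and there is nothing to prove. Otherwise, take $\xi$ and $M$ from Proposition 2 and put
$$\delta=(36B)^{-k},\qquad\gamma=\ln(9/\delta^2),\qquad\phi_j(x)=\gamma\big(2B+1-\xi_j(Mx)\big).$$
Test $j$ uses $\phi_j$ and has length $n=\lceil(2B\gamma M)^2\rceil$. Its passing probability $f_j$ satisfies (3) and lies in $[e^{-3B\gamma},e^{-\gamma}]$.

For two actions, the automaton starts with test $k$ in $\Phi_1$ and follows these rules.

1) After failing any test, begin a new *attempt* with test $k$, in a branch chosen by a fair coin.

2) After passing test $j>1$, perform test $j-1$. Use the other branch with probability $\delta$, and the same branch otherwise.

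3) After passing test 1, commit to the present action.

Only the first states of the $k$ tests are entry states.

*Accuracy.* By symmetry, suppose that $s_1\ge s_2$. Consider an attempt that begins with the fair coin. Let $\rho_j$ be the probability that it passes test $j$ in $\Phi_1$, divided by the probability that it passes test $j$ in $\Phi_2$. With $\rho_{k+1}=1$, the rules give
$$\rho_j=\frac{f_j(s_1)}{f_j(s_2)}\,h(\rho_{j+1}),\qquad h(\rho)=\frac{(1-\delta)\rho+\delta}{\delta\rho+1-\delta}.\tag{8}$$
Since $\delta\le1/2$, we have
$$h(\rho)\ge\delta,\qquad h(\rho)\ge\tfrac14\min(\rho,1/\delta).$$

If $s_1-s_2\ge k/M$, apply (7) to $Ms_1$ and $Ms_2$. At the resulting index $j$, equations (3) and (8) give $\rho_j\ge e^\gamma\delta/9=1/\delta$. For each $i<j$, they give
$$\rho_i\ge\tfrac1{36}\min(\rho_{i+1},1/\delta).$$
Hence $\rho_1\ge B^k$.

The first attempt commits with probability at most $e^{-\gamma}\le B^{-k}$. The later attempts are independent and identically distributed. The automaton therefore commits to $\alpha_2$ with probability at most $2B^{-k}$. If instead $s_1-s_2<k/M$, both gaps are at most $kB^{-k}$. In either case,
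$$E[s^*-s_I]\le(k+2)B^{-k}.\tag{9}$$

*Time.* An attempt takes at most $kn$ steps and commits with probability at least $e^{-3kB\gamma}$. We have $\gamma=O(k\ln\ln T)$ and $\ln(kn)=O(k\ln\ln T)$. Thus
$$\ln E[\sigma]=O(k^2B\ln\ln T)=O(\ln T/C_0).$$
For large $C_0$, both $E[\sigma]$ and $B^k$ are at most $T^{1/4}$. By (2) and (9), the regret is at most $(k+3)B^{-k}\le(4/B)^k\le U$.

*More actions.* Use the procedure above as a duel. Action 1 meets action 2, the winner meets action 3, and so on. The last winner is chosen for commitment.

A *message* names the action that must perform the next test, its opponent, and the number of the test. The larger of the two action indices identifies the duel. There are at most $r^2k$ messages, and each branch has one entry state for each. A branch that is not addressed acts once and passes the message on.

Relaying multiplies the time by at most $r$, so the total expected search time is at most $r^2T^{1/4}\le T^{3/4}$. The shortfalls (9) add over the $r-1$ duels. The regret is therefore at most $(r-1)(k+2)B^{-k}+T^{-1/4}\le rU$. ∎

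For fixed $k$, Theorems 1 and 2 imply
$$R(2,2k,T)\le(\ln T)^{-1+o(1)}\,R(2,k,T).$$
Thus every additional carried bit gives an unbounded gain.

## The circle with many actions

With many actions, a short message cannot identify the two parties of a duel. The next theorem shows that entry states then reduce the regret only in proportion to their number.

**Theorem 3.** If $r\ge(4k\ln T)^8$ and $T\ge r^4$, then
$$\frac{\ln r}{6k\ln T}\le R(r,k,T)\le\frac{17\ln r}{k\ln T}.$$

**Proof of the lower bound.** Put $n=\lfloor2k\ln T/\ln r\rfloor+1$, so that $n\le3k\ln T/\ln r$. Suppose that a $k$-entry automaton has regret at most $1/(2n)$. We derive a contradiction using the levels $x_\ell=\ell/n$, $0\le\ell\le n$.

Stop the process after each action with probability $1/T$. For an entry state $b$ of $\Phi_j$, let $\kappa_j(b,x)$ be the probability of being stopped before leaving $\Phi_j$ when $s_j=x$. Then
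$$1/T\le\kappa_j(b,x)\le1.\tag{10}$$

A *pass* begins at an entry state $a$ of $\Phi_1$ and ends when the process returns to $\Phi_1$ from $\Phi_r$ or is stopped. Let $u_j^a(b)$ be the probability that this pass enters $\Phi_j$ at $b$. Define
$$m_j^a(x)=\sum_bu_j^a(b)\kappa_j(b,x),\qquad S_j^a=\sum_{i<j}m_i^a(s_i).$$
Thus $S_j^a$ is the probability that the pass is stopped before reaching $\Phi_j$. Both $u_j^a$ and $S_j^a$ depend only on $s_1,\dots,s_{j-1}$.

Since $S_2^a\ge1/T$ and $S_{r+1}^a\le1$, every environment satisfies
$$\sum_{j=2}^r\frac{m_j^a(s_j)}{S_j^a+m_j^a(s_j)}\le\sum_{j=2}^r\ln\frac{S_{j+1}^a}{S_j^a}\le\ln T.\tag{11}$$

For each $\ell\ge1$, draw all the $s_i$ independently and uniformly from $\{x_0,\dots,x_{\ell-1}\}$, and set
$$Y_{j,\ell}=\sum_a\sum_{\ell'<\ell}\frac{m_j^a(x_{\ell'})}{S_j^a+m_j^a(x_{\ell'})}.$$
Because $s_j$ is independent of $s_1,\dots,s_{j-1}$, averaging (11) gives $\sum_{j\ge2}EY_{j,\ell}\le k\ell\ln T$. Summing over $\ell$, we find one branch $j\ge2$ such that
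$$EY_{j,\ell}\le\eta:=\frac{kn^2\ln T}{r-1}\quad\text{for all }\ell=1,\dots,n.$$
The assumption on $r$ gives
$$\Lambda:=\frac1{4ek\eta}\ge\frac r{196(k\ln T)^4}\ge\sqrt r,$$
and in particular $\eta\le1/2$.

Fix $\ell$, and choose a realization with $Y_{j,\ell}\le\eta$. Then
$$m_j^a(x_{\ell'})\le2\eta S_j^a\quad\text{for all }a\text{ and all }\ell'<\ell.\tag{12}$$
Raise $s_j$ to $x_\ell$. This does not affect (12), and every other action now has gap at least $1/n$. In expectation, the unstopped automaton must use $\alpha_j$ on at least half of the first $T$ steps. Each of these steps is the stopping time with probability at least $1/(eT)$. Hence the process is stopped in $\Phi_j$ with probability at least $1/(2e)$.

In this environment, let $G(a)$ be the expected number of passes that begin at $a$, and put $g(b)=\sum_aG(a)u_j^a(b)$. The sum $\sum_aG(a)S_j^a$ is the probability of being stopped in $\Phi_1\cup\dots\cup\Phi_{j-1}$, so it is at most one. Using (12), we obtain
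$$\sum_bg(b)\kappa_j(b,x_\ell)\ge\frac1{2e},\qquad\sum_bg(b)\kappa_j(b,x_{\ell'})\le2\eta\quad(\ell'<\ell).$$
Some entry state $b$ contributes at least $1/(2ek)$ to the first sum. For this state,
$$\kappa_j(b,x_\ell)\ge\Lambda\,\kappa_j(b,x_{\ell'})\quad\text{for every }\ell'<\ell.\tag{13}$$

One entry state must satisfy (13) for at least $n/k$ values of $\ell$. Chaining these inequalities, starting from $x_0$, and using (10) gives
$$T\ge\Lambda^{n/k}\ge r^{n/(2k)}>T.$$
This contradiction proves the lower bound. ∎

**Proof of the upper bound.** Put $\omega=(k\ln T)/8$ and $z_h=1-(h-1)/k$ for $h=1,\dots,k$. Test $h$ uses $\phi_h(x)=\omega\max(z_h-x,0)$ and has length $\lceil\omega^2\rceil$. The automaton starts with test 1 in $\Phi_1$ and follows these rules.

1) After passing a test, commit to the present action.

2) After failing test $h$, perform test $h$ in the next branch.

3) When moving from $\Phi_r$ to $\Phi_1$ with $h<k$, first increase $h$ by one with probability $T^{-1/4}$.

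There are $k$ entry states in each branch. Let $h^*$ be the largest $h$ with $z_h\ge s^*$. Then $z_{h^*}-s^*\le1/k$. By (3), a best action passes test $h^*$ with probability at least $T^{-1/8}/3$. Every action passes test $k$ with at least this probability.

The expected number of circuits at level $h^*$ is thus at most $3T^{1/8}$. Hence the level exceeds $h^*$ with probability at most $3T^{-1/8}$. The expected total number of circuits is at most $kT^{1/4}+3T^{1/8}$. Since $k\lceil\omega^2\rceil\le r$, it follows that
$$E[\sigma]\le4r^2T^{1/4}\le4T^{3/4}.$$

Let $\Delta=2\ln r/\omega$, and let $f_h$ be the passing probability of test $h$. A circuit at level $h\le h^*$ ends in commitment with probability at least $f_h(s^*)$. By (3), it ends in commitment to an action of gap at least $\Delta$ with probability at most
$$9re^{-\omega\Delta}f_h(s^*)=(9/r)f_h(s^*).$$
Summed over circuits, these bad commitments have probability at most $9/r$. By (2), the regret is at most
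$$\Delta+\frac9r+3T^{-1/8}+4T^{-1/4}\le\frac{16\ln r}{k\ln T}+\frac{16}{\sqrt r}\le\frac{17\ln r}{k\ln T}.\qquad∎$$

## The memory needed for polynomial rates

Let $k^*(r,T)$ be the least $k$ for which $R(r,k,T)\le T^{-1/5}$.

**Theorem 4.** There are absolute constants $c,C,T_0>0$ such that, for $T\ge\max(r^4,T_0)$,
$$\frac{c\ln T}{\ln\ln T}\le k^*(r,T)\le Cr^2\ln T,\qquad\log k^*(r,T)=\Theta(\log r+\log\log T).$$
For two actions, $O(\ln T)$ entry states suffice for regret $O(\sqrt{\ln T/T})$.

**Proof.** We begin with the lower bounds. If $k^*\le\ln T$, Theorem 1 gives $\ln T=O(k^*\ln\ln T)$. This proves the first inequality, and in particular $\ln T\le(k^*)^2$ for large $T$.

If $r\ge(4k\ln T)^8$, Theorem 3 gives $R(r,k,T)\ge r^{-1/8}>T^{-1/5}$. Hence
$$r<(4k^*\ln T)^8\le4^8(k^*)^{24}.$$
Together these bounds give $\log k^*=\Omega(\log r+\log\log T)$.

For the upper bound, use the tournament from Theorem 2 with a different duel. We borrow the familiar device of sending only a residue to a receiver that already knows a nearby value. A duel between the champion $u$ and the challenger $v$ has rounds $j=1,\dots,J$, where $J=\lceil\frac14\log_2T\rceil$.

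1) The champion takes $n_j=\lceil4^{j+3}\ln T\rceil$ samples, computes $N_u=\lfloor2^{j+3}\hat s_u\rfloor$, and sends $N_u$ modulo 37.

2) The challenger computes $N_v$ in the same way. It finds the integer $d\in[-18,18]$ congruent to $N_v-N_u$ modulo 37.

3) If $d\ge3$, the challenger wins. If $d\le-3$, the champion wins. Otherwise the next round begins. The champion also wins if all rounds are inconclusive.

A message records $u$, $v$, $j$, and either a residue or a request for the champion to sample. There are also $r$ messages ordering a commitment. This requires $O(r^2\ln T)$ entry states per branch.

By Hoeffding's inequality, an estimate in round $j$ has error greater than $2^{-j-3}$ with probability at most $2T^{-2}$. Outside an event of probability $O(rJT^{-2})$, no such error occurs, and
$$\big|N_v-N_u-2^{j+3}(s_v-s_u)\big|<3.\tag{14}$$

We claim that $|s_v-s_u|\le2^{-(j-1)}$ at the start of round $j$. This is clear for $j=1$. If it holds, (14) gives $|N_v-N_u|\le18$, so $d=N_v-N_u$. A decision with $|d|\ge3$ is then correct. If $|d|\le2$, equation (14) gives $|s_v-s_u|<2^{-j}$, proving the claim for the next round.

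Thus the champion's reward probability never decreases, and the final champion has gap at most $2^{-J}\le T^{-1/4}$. Including relays, the search takes $O(r\sqrt T\ln T+r^2\ln T)=O(T^{3/4}\ln T)$ steps. By (2), the regret is $O(T^{-1/4}\ln T)$, which is at most $T^{-1/5}$ for large $T$.

For two actions, take instead $J=\lceil\frac12\log_2(T/\ln T)\rceil$. When the estimates are accurate, each step of round $j$ has gap at most $2^{-(j-1)}$. That round contributes $O(2^j\ln T)$ to the total regret. All rounds together contribute $O(\sqrt{T\ln T})$, and the final gap is at most $\sqrt{\ln T/T}$. ∎

No two-action algorithm, with any amount of memory, has worst-case average regret below the order $T^{-1/2}$ (Auer, Cesa-Bianchi, Freund & Schapire, 2002). The last automaton comes within a factor $O(\sqrt{\ln T})$ of this rate while carrying only $\log_2\ln T+O(1)$ bits across a change of action.

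# Conclusions and Future Work

For automata with a circle of branches and no external clock, the number of entry states limits the speed of learning, however the branches are built. A single circle of initial states, as in the PSAFA and its classical predecessors, cannot give regret below the order $1/\ln T$. For two actions and fixed $k$, the best regret with $k$ entry states is $(\ln T)^{-\Theta(k)}$. In the many-action range of Theorem 3, the same entry states gain only a factor of order $k$.

We have not determined the exact two-action exponent for $k\ge2$. It lies between $k$ and $2k-1$. For fixed $r>2$, our bounds place it between $\lfloor k/r^2\rfloor$ and $2k-1$. The transition from this regime to that of Theorem 3 also remains open.

The lower bound of Theorem 3 uses the circular order of the branches. It would be useful to know how much other connections between branches can help. Our constructions also know the horizon and commit permanently. Finding the corresponding bounds for automata that must follow a changing environment is a natural next step.
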